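# On co-bicliques and ordinary odd cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a set of edges of a simple graph $G=(V,E)$ dependent if it cannot be covered by two node-disjoint cliques. Cornaz proved that, for nonnegative rational costs, a cheapest dependent set can be found in polynomial time. He deduced that the linear relaxation of the maximum co-biclique problem given by the dependent-set inequalities is polynomially solvable. We give a short proof of both results. It rests on one unsigned graph $H$ with node set $V\cup E$: a set $F\subseteq E$ is dependent exactly when $V\cup F$ contains an odd cycle of $H$. The same graph gives a short description of the minimal dependent sets.

**Keywords.** Co-biclique, odd cycle, edge-clique graph, separation.

**Mathematics Subject Classification.** 05C15, 05C85, 90C27.

## 1. Introduction

Throughout, $G=(V,E)$ is a finite simple graph, and each edge is regarded as a set of two nodes. A *clique* is a possibly empty set of pairwise adjacent nodes, and $E[U]$ is the set of edges contained in $U\subseteq V$. The *co-bicliques* of $G$ are the sets $E[U_1]\cup E[U_2]$, where $U_1$ and $U_2$ are disjoint cliques. Given weights $w\in\mathbb{Q}^E_+$, the *maximum co-biclique problem* asks for a co-biclique of largest total weight.

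This NP-hard problem was introduced by Cornaz [3], following work on bicliques [4] and on induced bipartite subgraphs [5]. In his terminology, the subsets of co-bicliques are the *independents* of $G$, and all other subsets of $E$ are the *dependents*. Writing $x(C)=\sum_{e\in C}x_e$, the incidence vectors of the independents are the integer feasible points of

$$
(P)\quad\begin{cases}
\max\ \sum_{e\in E}w_ex_e & \\
0\le x_e\le 1 & \text{for all } e\in E,\\
x(C)\le |C|-1 & \text{for all dependents } C.
\end{cases}
$$

The main result of [3] (Theorem 4.1 there) is that $(P)$ is polynomially solvable, although it may have exponentially many constraints. The published proof, which is based on a communication of Sebő, is the only earlier one we know of. It draws on a structure theorem for the minimal dependents. It then builds a signed graph with $|V|-1$ copies of every node, joined by transition edges, and assigns costs by four rules. Finally, it compares the costs of dependents and odd cycles by cutting the cycles into paths of two kinds.

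We keep from [3] the plan of separating the constraints of $(P)$ by a cheapest odd cycle, but we let the edges of $G$ be *nodes* of the auxiliary graph. A set of edges then corresponds to an induced subgraph, and the cost of an edge is simply the cost of a node. No structure theorem, signing or redistribution of costs is needed.

The ingredients have precedents. On $E$, our graph is the complement of the *edge-clique graph*, which Kou, Stockmeyer and Wong [10] used for covering edges by cliques and which Albertson and Collins [1] studied further. From that work comes the observation that edges lying pairwise in cliques lie together in one clique. To make our two cliques disjoint, we join edges with a common end by a path of length two. This is the usual subdivision device for turning a signed graph into an unsigned one. The constraints of $(P)$ then come from the odd-cycle constraints for induced bipartite subgraphs with node variables, studied in [2, 6].

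Section 2 recalls two standard tools and characterizes the independents. Section 3 describes the minimal dependents, and is not used afterwards. Section 4 proves the main theorem.

## 2. Preliminaries

A set of nodes is *stable* if no two of them are adjacent. A graph is *bipartite* if its nodes can be partitioned into two stable sets or, equivalently, if it has no odd cycle. We write $H[X]$ for the subgraph of a graph $H$ induced by $X$.

We use the same two general tools as [3], the second one only for unsigned graphs.

**(A) Separation and optimization** ([7]; [8], Theorem 6.4.9). Consider a family of rational polytopes, each defined by inequalities whose individual encoding lengths are polynomial in the size of the instance. Suppose that one can decide in polynomial time whether a given rational point lies in the polytope, and find a violated inequality if it does not. Then any rational linear function can be maximized over the polytope in polynomial time.

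**(B) Cheapest odd cycles** (see [8, 9]). In a simple graph with nonnegative rational node costs $c$, one can find in polynomial time an odd cycle of minimum total node cost, or decide that there is no odd cycle.

For completeness, here is the standard argument for (B). Take two copies $(a,0),(a,1)$ of each node $a$. For each ordered pair $a,b$ of adjacent nodes and each $i\in\{0,1\}$, add an arc of length $c_b$ from $(a,i)$ to $(b,1-i)$. The walks from $(a,0)$ to $(a,1)$ correspond to the odd closed walks starting at $a$. So one shortest-path computation for each $a$ yields a cheapest odd closed walk, if there is any. While this walk repeats a node, split it there into two closed walks and keep the odd one. The cost does not increase, and we end with an odd cycle.

We now introduce the auxiliary graph.

**Definition 2.1.** The graph $H$ has node set $V\cup E$ and the following edges only:

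(a) $v\in V$ is joined to $e\in E$ when $v\in e$;

(b) $e\in E$ is joined to $f\in E$ when $e\cup f$ is not a clique of $G$.

**Lemma 2.2.** *A set $F\subseteq E$ is independent if and only if $H[V\cup F]$ is bipartite.*

*Proof. Necessity.* Let $F\subseteq E[U_1]\cup E[U_2]$, where $U_1,U_2$ are disjoint cliques. The sets $E[U_1]\cup(V\setminus U_1)$ and $E[U_2]\cup U_1$ are disjoint and stable in $H$, and they cover $V\cup F$.

*Sufficiency.* Partition $V\cup F$ into stable sets $S_1,S_2$ of $H$, and let $U_i$ be the set of ends of the edges in $F\cap S_i$. Then $F\subseteq E[U_1]\cup E[U_2]$. By (a), $U_1\subseteq S_2$ and $U_2\subseteq S_1$, so $U_1$ and $U_2$ are disjoint. Any two nodes of $U_i$ lie in $e\cup f$ for some $e,f\in F\cap S_i$, possibly equal. Since $e$ and $f$ are not joined in $H$, the set $e\cup f$ is a clique by (b). Hence $U_i$ is a clique. □

For a cycle $Q$ of $H$, let $F_Q$ be the set of nodes of $Q$ that belong to $E$. As $Q$ lies in $H[V\cup F]$ exactly when $F_Q\subseteq F$, the lemma can be restated as follows.

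**Corollary 2.3.** *A set $F\subseteq E$ is dependent if and only if $F\supseteq F_Q$ for some odd cycle $Q$ of $H$.*

## 3. The minimal dependents

In [3], the inclusionwise minimal dependents are described inside $G$, by means of obstructions, short-chords, diagonals and wings. In $H$ they take a single form. For $F\subseteq E$, let $H_F$ be the subgraph of $H$ induced by $F$ together with the nodes of $V$ that lie in at least two edges of $F$.

**Theorem 3.1.** *A set $F\subseteq E$ is a minimal dependent if and only if $H_F$ is an odd cycle.*

*Proof.* A node of $V$ lying in at most one edge of $F$ is on no cycle of $H[V\cup F]$. So, by Corollary 2.3, $F$ is a minimal dependent if and only if $H_F$ has an odd cycle and all its odd cycles pass through every element of $F$. This gives sufficiency.

For necessity, let $Q$ be an odd cycle of $H_F$ with fewest nodes. It has no chord and it passes through all of $F$. It remains to exclude a node $v\in V$ of $H_F$ outside $Q$. Such a node lies in two distinct edges $e,f\in F$, which cut $Q$ into a path of odd length and a path of even length. The odd path forms an odd cycle with $v$, so it contains all of $F$. The inner nodes of the even path therefore belong to $V$. Since $V$ is stable in $H$, there is exactly one such node $u$, and $u\ne v$. But then $e=\{u,v\}=f$, a contradiction. □

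## 4. Solving the relaxation

We come to the main theorem, whose proof uses only Section 2.

**Theorem 4.1** (Cornaz [3])**.** *Given a simple graph $G=(V,E)$, each of the following can be done in polynomial time:*

(i) *for $c\in\mathbb{Q}^E_+$, find a dependent $C$ minimizing $c(C)$, or decide that $G$ has no dependent;*

(ii) *for $w\in\mathbb{Q}^E_+$, find an optimal solution of $(P)$.*

*Proof.* (i) The graph $H$ has $|V|+|E|$ nodes and can be built in polynomial time. Give cost $c_e$ to each node $e\in E$ and cost $0$ to each node of $V$, so that a cycle $Q$ costs exactly $c(F_Q)$. By Corollary 2.3, the dependents are the supersets of the sets $F_Q$ with $Q$ odd. Apply (B). If $H$ has no odd cycle, there is no dependent. Otherwise we obtain a cheapest odd cycle $Q$, and since $c\ge0$, the set $F_Q$ is a cheapest dependent.

(ii) The constraints of $(P)$ have coefficients in $\{0,\pm1\}$ and integer right-hand sides between $0$ and $|E|$. By (A), it suffices to separate a given $x\in\mathbb{Q}^E$. Test the bounds $0\le x_e\le1$ directly. If they hold, put $c_e=1-x_e\ge0$. The constraint of a dependent $C$ now reads $c(C)\ge1$. Hence either all these constraints hold, or the cheapest dependent found in (i) gives a violated one. □

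## Conclusion

The subsets of co-bicliques of $G$ correspond to the induced bipartite subgraphs of $H$ that contain $V$. Both the polynomial solvability of $(P)$ and the form of the minimal dependents follow from this fact. The gain is in the proof, and we claim no better running time: $H$ has only $|V|+|E|$ nodes, but for dense $G$ it may have more edges than the signed graph of [3]. The question raised in [3], of characterizing the graphs for which the polytope of $(P)$ is integral, is not addressed here.
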